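\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\V{V^\infty_{\beta,\lambda}}
\def\Vse{V^{\rm se}_{\beta,\lambda}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Finitely many derivative samples]{Conjugate phase retrieval from finitely many derivative samples in Gaussian shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function $f=\sum_k c_ke^{-\lambda(\cdot-\beta k)^2}$ with bounded complex coefficients may share its modulus with uncountably many essentially different functions of the same form. Chen and Cheng removed this ambiguity by sampling $|f'|$, along with $|f|$, on a set of density greater than $2/\beta$. In this paper, we ask how many derivative samples a given function needs, and we show that the number is finite. If $\lambda\beta^2\lfloor (N+1)^2/4\rfloor>\log 2$, then every $f$ is determined, up to a unimodular constant and conjugation, by the samples of $|f|$ and the values of $|f'|$ at almost any $N$ points. In particular, one derivative sample suffices when $\lambda\beta^2>\log 2$. The threshold is sharp for every $N$: under the reverse strict inequality, we construct a function for which every choice of $N$ points fails. We also find the optimal bound for the Hausdorff dimension of the set of bad choices.
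\end{abstract}

\maketitle

\section{Introduction}

Shift-invariant spaces are a standard signal model in sampling theory, and those generated by a Gaussian are among the few for which sharp density theorems are available \cite{GRS18}. Given $\beta,\lambda>0$, we consider the complex space
\begin{equation}\label{sis.def}
\V=\Big\{f=\sum_{k\in\Z}c_ke^{-\lambda(\cdot-\beta k)^2}:\ \{c_k\}_{k\in\Z}\in\ell^\infty(\Z)\Big\}.
\end{equation}

Phase retrieval in such a space asks for the recovery of a function from magnitude measurements. For real-valued functions, Thakur \cite{Thakur11} treated the bandlimited case, and Gr\"ochenig \cite{Gro20} proved that the samples of $|f|$ on a separated set of lower Beurling density greater than $2\beta^{-1}$ determine a real-valued $f\in\V$ up to a sign. See \cite{Romero21} for totally positive generators and \cite{BBG22} for the critical density.

For complex-valued functions the same samples still determine $|f|$, but $|f|$ no longer determines $f$. As in the classical work of Akutowicz and Walther \cite{Aku56,Wal63}, the other solutions arise by flipping nonreal zeros across the real axis \cite{Gro20}. Flipping all of them gives $\overline f$, and \emph{conjugate phase retrieval} \cite{CCS22,EL20} is the recovery of $f$ up to this ambiguity and a unimodular constant.

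To exclude the remaining flips, one needs supplementary measurements. McDonald \cite{McD04} showed that $|f|$ and $|f'|$ on the whole line are enough for entire functions of finite order, see also \cite{JKP20,JR22}. Chen and Cheng \cite{CC24} obtained a discrete version in $\V$. They proved that if $\{kc_k\}$ is bounded, then it is enough to know $|f|$ and $|f'|$ on a set $\Gamma$ with $D^-(\Gamma)>2\beta^{-1}$. Other approaches use magnitudes of differences along the edges of a graph \cite{CWX25}, or magnitudes of windowed transforms \cite{CWX26,GL23}. To our knowledge, all such results for infinite coefficient sequences use infinitely many measurements other than samples of $|f|$. For finite discrete signals, which admit only finitely many flips, Beinert and Plonka \cite{BP18} showed that the Fourier modulus and one more magnitude determine almost every signal.

The two halves of the data in \cite{CC24} play different roles. The samples of $|f|$ recover a function, whereas the samples of $|f'|$ only decide which zeros are flipped. This suggests the question of the present paper.

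\begin{center}
\emph{How many samples of $|f'|$ does a given function $f\in\V$ need?}
\end{center}

There are in general infinitely many binary choices to be made, spread along the whole line. Nevertheless the answer is finite, and it is governed by the number
\begin{equation}\label{Delta.def}
\Delta:=\min_{q=1,2,\ldots}\Big(q-1+\frac{\log 2}{q\lambda\beta^2}\Big).
\end{equation}
Our main result is Theorem \ref{main.thm}. If $N>\Delta$, then every $f\in\V$ is determined, up to a unimodular constant and conjugation, by $|f|$ on $\Gamma$ together with $|f'(x_1)|,\ldots,|f'(x_N)|$, for almost every $(x_1,\ldots,x_N)\in\R^N$. The points may be drawn at random from an arbitrarily short interval, and no decay of the coefficients is assumed. If $N<\Delta$, then there is a single $f\in\V$ for which all choices of $N$ points fail. The condition $N>\Delta$ is equivalent to
\[
\lambda\beta^2\Big\lfloor\frac{(N+1)^2}{4}\Big\rfloor>\log 2 .
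\]
Thus one derivative sample suffices for the integer shifts of $e^{-x^2}$, the right number for the integer shifts of $e^{-x^2/2}$ is two, and the number is asymptotic to $2\sqrt{\log 2/(\lambda\beta^2)}$ as $\lambda\beta^2\to0$.

In contrast to \cite{CC24}, the admissible points depend on $f$ through a null set. This cannot be avoided with finitely many points, see Remark \ref{uniform.rem}. In the borderline case $N=\Delta$, which occurs only for a sequence of values of $\lambda\beta^2$, we prove recovery for superexponentially decaying coefficients. We do not decide that case for general bounded coefficients.

The principle that a set of dimension less than $N$ is resolved by $N$ generic measurements is familiar from embedding theory \cite{BGS20,SYC91}. There the measurements range over a large family of maps, while here only the sampling points can move, and we use analyticity instead. Our covering argument follows Falconer's upper bound for self-affine sets \cite{Fal88}. For the converse, we place zeros so that flipping them produces binary expansions in $N$ independent directions, using no more zeros than Jensen's formula permits.

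The rest of the paper proceeds as follows. In Section \ref{modulus.sec}, we measure the size of the family of functions with a prescribed modulus, see Theorem \ref{cover.thm}. Section \ref{main.sec} contains the main theorem and its proof. In Section \ref{finite.sec}, we give a reconstruction procedure for functions of finite duration that uses one derivative sample. Three technical lemmas are proved in Appendices \ref{factor.app} and \ref{stage.app}.

\smallskip
{\bf Notation}: We write $\T=\{\alpha\in\C:|\alpha|=1\}$ and $\C^*=\C\setminus\{0\}$. The relation $g\sim f$ means that $g=\alpha f$ or $g=\alpha\overline f$ for some $\alpha\in\T$. For $F$ holomorphic on $\C^*$, put $F^*(w)=\overline{F(\bar w)}$. The lower Beurling density of $\Gamma\subset\R$ is
\[
D^-(\Gamma)=\liminf_{r\to\infty}\inf_{x\in\R}\frac{\#(\Gamma\cap[x-r,x+r])}{2r}.
\]
The subspace $\Vse\subset\V$ consists of the functions with $c_k=O(e^{-A|k|})$ for every $A>0$. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim_H$. The letter $C$ stands for positive constants that may change from line to line.

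\section{Gaussian shift-invariant functions with a prescribed modulus}\label{modulus.sec}

For $f\in\V$, let
\[
\mathcal N_f=\{g\in\V:\ |g|=|f|\text{ on }\R\}
\quad\text{and}\quad
\mathcal D_f=\{|g'|^2:\ g\in\mathcal N_f\}.
\]
In this section, we show that $\mathcal D_f$ has dimension at most $\Delta$. For a compact interval $I$ and an integer $r\ge0$, let $\Cov_{r,I}(\mathcal D_f,\delta)$ be the least number of sets of diameter at most $\delta$ in $C^r(I)$ that cover $\mathcal D_f$.

\begin{thm}\label{cover.thm}
For every $f\in\V$, every compact interval $I$ and every $r\ge0$,
\[
\liminf_{\delta\to0}\ \delta^{\Delta}\Cov_{r,I}(\mathcal D_f,\delta)<\infty .
\]
If $f\in\Vse$, then this lower limit is zero.
\end{thm}

The dilation $f\mapsto f(\beta\,\cdot)$ maps $\V$ onto $V^\infty_{1,\lambda\beta^2}$ and does not change $\Delta$. \emph{We therefore take $\beta=1$ in all proofs and auxiliary constructions.}

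We first recall the description of $\mathcal N_f$ in \cite{Gro20}. Write
\[
f(x)=e^{-\lambda x^2}F(e^{2\lambda x}),\qquad F(w)=\sum_{k\in\Z}c_ke^{-\lambda k^2}w^k,\quad w\in\C^*.
\]
We call $F$ the \emph{symbol} of $f$. The symbol of $\overline f$ is $F^*$. With $M_F(t)=\max_{|w|=e^t}|F(w)|$, the triangle inequality and Cauchy's estimate give
\begin{equation}\label{growth.eq}
M_F(2\lambda x)\le e^{\lambda x^2}\sum_{k\in\Z}|c_k|e^{-\lambda(x-k)^2}
\quad\text{and}\quad
|c_k|\le e^{-\lambda k^2}M_F(2\lambda k).
\end{equation}
In particular, the symbol of $f\in V^\infty_{1,\lambda}$ satisfies $M_F(t)\le Ce^{t^2/(4\lambda)}$.

\begin{lem}\label{factor.lem}
Let $F\not\equiv0$ be holomorphic on $\C^*$ with $M_F(t)\le Ce^{t^2/(4\lambda)}$ for all $t\in\R$. Then
\begin{equation}\label{factor.eq}
F(w)=\alpha_0 w^\mu\prod_{j\in J}(1-b_jw^{\sigma_j}),
\end{equation}
where $\alpha_0\ne0$, $\mu\in\Z$, $\sigma_j\in\{1,-1\}$, $0<|b_j|\le1$, and $|b_j|<1$ if $\sigma_j=-1$. The counting function $Z(t)=\#\{j:|b_j|\ge e^{-t}\}$, $t\geq 0$, satisfies $Z(t)=O(1+t)$ and
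\begin{equation}\label{jensen.eq}
\int_0^TZ(t)\,dt\le\log M_F(T)+\log M_F(-T)+C\le\frac{T^2}{2\lambda}+C .
\end{equation}
\end{lem}

This is a form of \cite[Lemma 6]{Gro20} combined with Jensen's formula. A short proof is given in Appendix \ref{factor.app}. The next lemma is also known \cite{CC24,Gro20,GRS18}.

\begin{lem}\label{sampling.lem}
If $D^-(\Gamma)>2\beta^{-1}$ and $f,g\in\V$ satisfy $|f|=|g|$ on $\Gamma$, then $g\in\mathcal N_f$.
\end{lem}

\begin{proof}
Let $F,G$ be the symbols, and suppose that $FF^*-GG^*\not\equiv0$. Lemma \ref{factor.lem} applies to this function with $\lambda/2$ in place of $\lambda$, so $\int_0^TZ\le T^2/\lambda+C$. But the function vanishes at $e^{2\lambda\gamma}$ for $\gamma\in\Gamma$, so $Z(t)\ge Dt/\lambda$ for some $D>2$ and all large $t$. This is a contradiction.
\end{proof}

We call a pair $(\sigma_j,b_j)$ in \eqref{factor.eq} a \emph{factor}. For $S\subset J$, let $F_S$ be obtained from \eqref{factor.eq} by replacing $b_j$ with $\bar b_j$ for all $j\in S$, and put $f_S(x)=e^{-\lambda x^2}F_S(e^{2\lambda x})$. For $w>0$, define
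\[
p_{\sigma,b}(w)=\sigma\,\Im\frac{bw^\sigma}{1-bw^\sigma}
\quad\text{and}\quad
h_S=\sum_{j\in S}p_{\sigma_j,b_j},
\]
where $p_{\sigma,b}=0$ for real $b$. Each $p_{\sigma,b}$ is smooth on $(0,\infty)$, and
\begin{equation}\label{p.series}
p_{\sigma,b}(w)=\sigma\sum_{m\ge1}\Im(b^m)w^{\sigma m}\qquad\text{if } |b|w^\sigma<1 .
\end{equation}
Since $\sum_j|b_j|<\infty$, the series defining $h_J$ converges absolutely in $C^r(Q)$ for every compact interval $Q\subset(0,\infty)$.

The identity in the following lemma is a form of the one used by McDonald \cite{McD04}.

\begin{lem}\label{flip.lem}
Let $0\ne f\in V^\infty_{1,\lambda}$. Every $g\in\mathcal N_f$ equals $\alpha f_S$ for some $\alpha\in\T$ and $S\subset J$. Moreover, for every $S\subset J$ we have $|f_S|=|f|$ and
\begin{equation}\label{flip.eq}
|f'(x)|^2-|f_S'(x)|^2=16\lambda^2|f(x)|^2\,h_S(w)\,h_{J\setminus S}(w),\qquad w=e^{2\lambda x}.
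\end{equation}
\end{lem}

\begin{proof}
Clearly $|F_S|=|F|$ on $(0,\infty)$. If $g\in\mathcal N_f$ has symbol $G$, then $GG^*=FF^*$. Hence $G$ has the same zeros as some $F_S$, with multiplicities, and Lemma \ref{factor.lem} shows that $G/F_S$ is a monomial. This monomial is unimodular on $(0,\infty)$, so it is a unimodular constant.

Where $f(x)\ne0$, logarithmic differentiation shows that $\Re(f_S'/f_S)$ does not depend on $S$, and that $\Im(f_S'/f_S)(x)=2\lambda(h_S-h_{J\setminus S})(w)$. Comparing $S$ with the empty set gives \eqref{flip.eq} at these points, and then everywhere by continuity.
\end{proof}

We can now prove Theorem \ref{cover.thm}.

\begin{proof}[Proof of Theorem \ref{cover.thm}]
We may assume $f\ne0$. Put $Q=\{e^{2\lambda x}:x\in I\}$. The functions $h_S$ form a bounded subset of $C^r(Q)$, and $h_{J\setminus S}=h_J-h_S$. By Lemma \ref{flip.lem}, $\mathcal D_f$ is contained in a Lipschitz image of this set. So it suffices to cover $\{h_S:S\subset J\}$ in $C^r(Q)$.

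Let $q$ attain the minimum in \eqref{Delta.def}. For $t\ge0$, set
\[
J_t=\{j:|b_j|\ge e^{-t}\},\qquad
\rho(t)=e^t\sum_{j\notin J_t}|b_j|\le\int_0^\infty Z(t+u)e^{-u}du=O(1+t).
\]
For large $t$, formula \eqref{p.series} gives
\[
h_S(w)=h_{S\cap J_t}(w)+\sum_{1\le|\nu|<q}A_\nu(S)w^\nu+R_S(w),
\]
where the $A_\nu(S)$ are real, $|A_\nu(S)|\le\rho(t)e^{-|\nu|t}$ and $\|R_S\|_{C^r(Q)}\le C\rho(t)e^{-qt}$. Divide the interval allowed for $A_\nu$ into $\lceil e^{(q-|\nu|)t}\rceil$ equal parts. Sort the sets $S$ according to $S\cap J_t$ and the parts containing the numbers $A_\nu(S)$. This gives a cover by at most
\[
M(t)=C2^{Z(t)}e^{q(q-1)t}
\]
sets of diameter at most $\delta(t)=C(1+\rho(t))e^{-qt}$, and $\delta(t)\to0$. Since $q\Delta=q(q-1)+\lambda^{-1}\log2$,
\begin{equation}\label{content.eq}
M(t)\delta(t)^\Delta\le C2^{Z(t)-t/\lambda}(1+\rho(t))^\Delta\le C2^{Z(t)+\rho(t)-t/\lambda}.
\end{equation}
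Termwise integration yields $\int_0^T\rho\le Z(T)+\rho(T)=O(1+T)$. Together with \eqref{jensen.eq}, this shows that
\begin{equation}\label{mean.eq}
\frac1T\int_0^T\big(Z(t)+\rho(t)-t/\lambda\big)\,dt
\end{equation}
is bounded above as $T\to\infty$. Hence \eqref{content.eq} is bounded along a sequence $t\to\infty$.

If $f\in V^{\rm se}_{1,\lambda}$, then \eqref{growth.eq} gives $\log M_F(\pm T)\le T^2/(4\lambda)-AT+C_A$ for every $A>0$. Then \eqref{mean.eq} tends to $-\infty$, and \eqref{content.eq} tends to zero along a sequence $t\to\infty$.
\end{proof}

\section{Conjugate phase retrieval from finitely many derivative samples}\label{main.sec}

Fix $\Gamma\subset\R$ with $D^-(\Gamma)>2\beta^{-1}$. For $f\in\V$ and $N\ge1$, let $E_N(f)$ be the set of all $\bx=(x_1,\ldots,x_N)\in\R^N$ for which there exists $g\in\V$ with $g\not\sim f$ and
\begin{equation}\label{data.eq}
|g(\gamma)|=|f(\gamma)|,\ \ \gamma\in\Gamma,\qquad |g'(x_\ell)|=|f'(x_\ell)|,\ \ 1\le\ell\le N.
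\end{equation}
Thus $\bx\notin E_N(f)$ means that these data determine $f$ in $\V$, up to a unimodular constant and conjugation. By Lemma \ref{sampling.lem}, $E_N(f)$ does not depend on $\Gamma$. In this section, we determine how large this set can be.

\begin{thm}\label{main.thm}
Let $\beta,\lambda>0$ and $N\ge1$, and let $\Delta$ be as in \eqref{Delta.def}.
\begin{itemize}
\item[(i)] If $N>\Delta$, then $E_N(f)$ has Lebesgue measure zero for every $f\in\V$. If $N=\Delta$, the same holds for every $f\in\Vse$.
\item[(ii)] If $N<\Delta$, then there exists $f\in\Vse$ with $E_N(f)=\R^N$. The functions $g$ in \eqref{data.eq} can be taken in $\Vse$ as well.
\item[(iii)] In all cases, $\sup\{\dim_HE_N(f):f\in\V\}=\min\{N,\Delta\}$.
\end{itemize}
\end{thm}

In particular, for all $\beta$ and $\lambda$, the least number of derivative samples that suffices for each function in $\Vse$ is exactly $\lceil\Delta\rceil$.

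To rewrite the threshold, put $\Phi(s)=\max_{q\ge1}q(s-q+1)$ for $s\ge0$, with the maximum taken over integers. The terms with indices $q+1$ and $q$ differ by $s-2q$. Hence
\begin{equation}\label{Phi.eq}
\Phi(s)=q(s-q+1)\quad\text{for }2q-2\le s\le2q,
\qquad \Phi(N)=\lfloor(N+1)^2/4\rfloor .
\end{equation}
The function $\Phi$ is strictly increasing, and \eqref{Delta.def} says that $\lambda\beta^2\Phi(\Delta)=\log2$.

\subsection{Recovery above the threshold}

We need two lemmas. The first is McDonald's theorem \cite{McD04} in our setting, see also \cite{JR22}.

\begin{lem}\label{mcd.lem}
If $g\in\mathcal N_f$ and $|g'|=|f'|$ on $\R$, then $g\sim f$.
\end{lem}

\begin{proof}
Assume $f\ne0$. On an interval without zeros of $f$, the functions $g'/g$ and $f'/f$ have equal real parts and equal moduli. Hence $(g'/g-f'/f)(g'/g-\overline{f'/f})=0$ there. By real analyticity one of the factors vanishes identically, and $g\sim f$ follows.
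\end{proof}

\begin{lem}\label{zero.lem}
Let $s>0$, and let $\mathcal F$ be a family of real-analytic functions $\R\to\R$, none identically zero. Suppose that $\mathcal H^s(\mathcal F)<\infty$ in every space $C^r(I)$. Then
\[
X=\{\bx\in\R^N:\ u(x_1)=\cdots=u(x_N)=0\text{ for some }u\in\mathcal F\}
\]
satisfies $\dim_HX\le s$. If $\mathcal H^s(\mathcal F)=0$ in every $C^r(I)$, then $\mathcal H^s(X)=0$.
\end{lem}

\begin{proof}
Fix positive integers $M,r_1,\ldots,r_N$ and compact intervals $I_1,\ldots,I_N$ with rational endpoints. Let $\mathcal F'$ consist of those $u\in\mathcal F$ such that, for each $\ell$, we have $|u^{(r_\ell)}|\ge1/M$ on $I_\ell$ and $u^{(r_\ell-1)}$ has a zero $z_\ell(u)\in I_\ell$. This zero is unique. For $u,v\in\mathcal F'$, the mean value theorem gives
\[
|z_\ell(u)-z_\ell(v)|\le M|u^{(r_\ell-1)}(z_\ell(v))|\le M\max_{I_\ell}|(u-v)^{(r_\ell-1)}| .
\]
Thus $u\mapsto(z_1(u),\ldots,z_N(u))$ is Lipschitz on $\mathcal F'$ for the norm of some $C^r(I)$. Every zero of a function in $\mathcal F$ has finite order, so $X$ is covered by the images of these countably many maps. Both assertions follow.
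\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm} (i) and of the upper bound in (iii)]
Let
\[
\mathcal F=\{u-|f'|^2:\ u\in\mathcal D_f\}\setminus\{0\}.
\]
By Lemmas \ref{sampling.lem} and \ref{mcd.lem}, $E_N(f)$ is contained in the set $X$ of Lemma \ref{zero.lem}. By Theorem \ref{cover.thm}, that lemma applies with $s=\Delta$. Hence $\dim_HE_N(f)\le\Delta$ for $f\in\V$, and $\mathcal H^\Delta(E_N(f))=0$ for $f\in\Vse$.
\end{proof}

The sampling points can be chosen with little knowledge of the function.

\begin{corollary}\label{choice.cor}
(a) Let $N>\Delta$, and let $f\in\V$ have a random coefficient sequence with any distribution. Then almost every fixed $\bx\in\R^N$ satisfies $\bx\notin E_N(f)$ with probability one.

(b) Let $N>2\Delta$ and $f\in\V$. Then almost every $\bx\in\R^N$ lies outside $E_N(g)$ for all $g\in\mathcal N_f$ simultaneously. The exceptional set here depends only on $|f|$.
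\end{corollary}

\begin{proof}
(a) Give the closed balls of $\ell^\infty$ the compact topology of coordinatewise convergence. When the coefficients of $f$ and $g$ lie in such a ball, both \eqref{data.eq} and $g\sim f$ are closed conditions on $(f,g,\bx)$. Hence $\{(f,\bx):\bx\in E_N(f)\}$ is $\sigma$-compact, and Fubini's theorem applies.

(b) A cover of $\mathcal D_f$ by $M$ sets of diameter at most $\delta$ gives a cover of $\mathcal D_f-\mathcal D_f$ by $M^2$ sets of diameter at most $2\delta$. Apply Lemma \ref{zero.lem} to $(\mathcal D_f-\mathcal D_f)\setminus\{0\}$ with $s=2\Delta$.
\end{proof}

\begin{remark}\label{uniform.rem}
No finite set of points works for all $f$ at once. Given $x_1,\ldots,x_N$, take a nonconstant real polynomial $R$ with $R'(e^{2\lambda x_\ell})=0$ for all $\ell$. Let $f$ and $g$ have the symbols $(w+i)(R(w)+i)$ and $(w+i)(R(w)-i)$. Then $g/f$ is unimodular on $\R$ and its derivative vanishes at each $x_\ell$, so \eqref{data.eq} holds. Neither $g/f$ nor $g/\overline f$ is constant.
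\end{remark}

\subsection{Failure below the threshold}

By \eqref{flip.eq}, we need one family of factors such that, for any $N$ points, some nontrivial subsum $h_S$ vanishes at all of them. We first construct factors whose contributions are almost parallel to the vectors of a basis of $\R^N$.

From now on let $q=\lceil N/2\rceil$, and let $\Lambda$ be the set of the first $N$ terms of the sequence $1,-1,2,-2,\ldots$. Let $\Omega$ be the set of all $\bw=(w_1,\ldots,w_N)\in(0,\infty)^N$ with distinct entries. For a function $h$ on $(0,\infty)$, write $h(\bw)=(h(w_1),\ldots,h(w_N))$. Given $\bw\in\Omega$, put
\[
v_\nu=\sgn(\nu)\,(w_1^\nu,\ldots,w_N^\nu),\qquad\nu\in\Z\setminus\{0\}.
\]
By Descartes' rule of signs, any $N$ of these vectors are linearly independent. So every $y\in\R^N$ has a unique expansion $y=\sum_{\nu\in\Lambda}[y]_\nu v_\nu$. Set $\tilde v_\nu=v_\nu$ for $\nu\in\Lambda$. If $N$ is odd, then $-q\notin\Lambda$, and we set
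\[
\tilde v_{-q}=\tau v_q,\qquad\text{where }\tau=\tau(\bw)=[v_{-q}]_q .
\]
The same linear independence shows that $\tau\ne0$.

Put $a=2q+2$. For $1\le m\le q$ and integers $n>2aq$, define
\[
r_{m,n}=2^{-n^2+2amn},\qquad\varphi_{m,n}=2^{-am^2n},\qquad
\varepsilon_{m,n}=\varphi_{m,n}r_{m,n}^m=2^{-mn^2+am^2n},
\]
and introduce the norms $\|y\|_n=\max_{\nu\in\Lambda}|[y]_\nu|/\varepsilon_{|\nu|,n}$. Since $\varepsilon_{m,n+1}/\varepsilon_{m,n}=2^{am^2-m}4^{-mn}$, for large $n$ we have
\begin{equation}\label{ratio.eq}
8\cdot4^{-mn}\le\frac{\varepsilon_{m,n+1}}{\varepsilon_{m,n}}\le C4^{-mn}
\quad\text{and}\quad
2\|y\|_n\le\|y\|_{n+1}\le4^{qn}\|y\|_n .
\end{equation}
For $1\le|\nu|\le q$ and $d\in[-1,1]$, the factor of \emph{stage} $n$, \emph{type} $\nu$ and \emph{digit} $d$ is defined by
\begin{equation}\label{digit.def}
\sigma=\sgn(\nu),\qquad b=r_{|\nu|,n}\exp\big(id\varphi_{|\nu|,n}/|\nu|\big).
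\end{equation}
It does not depend on $\bw$, and its zero lies in the open right half-plane.

\begin{lem}\label{digit.lem}
Let $Q\subset\Omega$ be compact. There is a constant $C$ such that, for all large $n$, all $\bw\in Q$ and all factors \eqref{digit.def} of stage $n$,
\[
\big\|p_{\sigma,b}(\bw)-d\,\varepsilon_{|\nu|,n}\tilde v_\nu\big\|_{n+1}\le C4^{-n}.
\]
\end{lem}

\begin{lem}\label{budget.lem}
Suppose that all but finitely many members of a family of factors are arranged in finite stages. Assume that stage $n$ contains at most $(B+o(1))n$ factors of each sign $\sigma$, all with $|b|\le2^{-n^2+O(n)}$. If $\lambda B<\log2$, then $F=\prod_j(1-b_jw^{\sigma_j})$ and all the $F_S$ are symbols of functions in $V^{\rm se}_{1,\lambda}$.
\end{lem}

Both lemmas are proved in Appendix \ref{stage.app}.

\begin{proof}[Proof of Theorem \ref{main.thm} (ii)]
{\bf Step 1: Construct the function.}
For integers $0\le u<u'$, let
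\[
D(u,u')=\{-2^{-u},\ 2^{-u-1},\ 2^{-u-2},\ldots,2^{-u'}\}.
\]
By binary expansion, every number in $[-2^{-u},2^{-u}]$ is within $2^{-u'}$ of a subset sum of $D(u,u')$. For $1\le|\nu|\le q$, put $D_{\nu,n}=D(0,2|\nu|n)$, with the following exception. If $N$ is odd, the types $q$ and $-q$ share one coordinate, and we put
\[
D_{q,n}=D(0,qn+L_n),\qquad D_{-q,n}=D(qn,2qn+L_n),\qquad L_n=\lceil\sqrt n\rceil .
\]
For each $n>2aq$, let stage $n$ consist of the factors \eqref{digit.def} with $1\le|\nu|\le q$ and $d\in D_{\nu,n}$, together with one \emph{marker} $(\sigma,b)=(1,i2^{-n^3})$. Let $F$ be the product over all stages.

The number of factors of each sign in stage $n$ is $q(q+1)n+o(n)$ if $N=2q$, and $q^2n+o(n)$ if $N=2q-1$. In both cases it is $(\Phi(N)+o(1))n$. Since $N<\Delta$, we have $\lambda\Phi(N)<\log2$. By Lemma \ref{budget.lem}, the function $f$ with symbol $F$ and all the $f_S$ belong to $V^{\rm se}_{1,\lambda}$.

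\smallskip
{\bf Step 2: Reduce an error by one stage.}
Fix $\bw\in\Omega$. We claim that there is $n_0$ with the following property. If $n\ge n_0$ and $\|y\|_n\le1$, then some set $S_n$ of factors of stage $n$, not containing the marker, satisfies
\begin{equation}\label{step.eq}
\|y+h_{S_n}(\bw)\|_{n+1}\le1 .
\end{equation}

For each type $\nu$ not covered by the exception, choose a subset of $D_{\nu,n}$ whose sum $s_\nu$ satisfies
\[
\big|[y]_\nu/\varepsilon_{|\nu|,n}+s_\nu\big|\le4^{-|\nu|n}.
\]
If $N$ is odd, choose a subset sum $s_q$ of $D_{q,n}$ such that $z=[y]_q/\varepsilon_{q,n}+s_q$ satisfies $|z|\le2^{-qn-L_n}$. For large $n$ we have $2^{-L_n}\le|\tau|\le2^{L_n}$. Then $|z/\tau|\le2^{-qn}$, so some subset sum $s_{-q}$ of $D_{-q,n}$ satisfies
\[
|z+\tau s_{-q}|\le|\tau|2^{-2qn-L_n}\le4^{-qn}.
\]
For either parity, \eqref{ratio.eq} now gives
\[
\Big\|y+\sum_{1\le|\nu|\le q}s_\nu\varepsilon_{|\nu|,n}\tilde v_\nu\Big\|_{n+1}\le\frac18 .
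\]
Let $S_n$ consist of the $O(n)$ chosen factors. By Lemma \ref{digit.lem}, the left side of \eqref{step.eq} is at most $\frac18+Cn4^{-n}$. This proves the claim.

\smallskip
{\bf Step 3: Cancel a marker.}
Increase $n_0$ so that the contribution $y=p_{1,b}(\bw)$ of the marker of stage $n_0$ satisfies $\|y\|_{n_0}\le1$. This is possible because $|y|=O(2^{-n_0^3})$. Starting from $y$, apply Step 2 successively for $n=n_0,n_0+1,\ldots$. Let $S$ consist of this marker and all the resulting sets $S_n$. Since $\varepsilon_{m,n}\to0$, the partial sums tend to zero, that is, $h_S(\bw)=0$. By Lemma \ref{flip.lem}, $g=f_S$ satisfies \eqref{data.eq} with $x_\ell=(\log w_\ell)/(2\lambda)$.

The zeros of $F$ on the imaginary axis come from the markers, and all lie on its lower half. Exactly one marker has been flipped, so $F_S$ has zeros on both halves. Thus $F_S$ is a multiple of neither $F$ nor $F^*$, and $g\not\sim f$.

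Hence $E_N(f)$ contains every tuple with distinct entries. The entries of any other tuple can be completed to $N$ distinct points, so $E_N(f)=\R^N$.
\end{proof}

\subsection{The dimension of the exceptional set}

We now omit some of the digits, so that different flips give well separated sums, and apply the mass distribution argument.

\begin{proof}[Proof of the lower bound in Theorem \ref{main.thm} (iii)]
For $N<\Delta$ the bound follows from (ii). Repeating the last entry gives a bi-Lipschitz embedding of $E_N(f)$ into $E_{N+1}(f)$. So it remains to treat $N=\lceil\Delta\rceil$, in which case $2q-2<\Delta\le N\le2q$.

\smallskip
{\bf Step 1: Construct the function.}
Fix $0<\theta<1$. Put $\theta_m=\theta$ for $m<q$ and $\theta_q=\theta(\Delta-2q+2)/(N-2q+2)\le\theta$. By \eqref{Phi.eq},
\begin{equation}\label{theta.eq}
\sum_{\nu\in\Lambda}\theta_{|\nu|}=\theta\Delta
\quad\text{and}\quad
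B:=\sum_{\nu\in\Lambda}|\nu|\theta_{|\nu|}=\theta\Phi(\Delta)<\frac{\log2}{\lambda}.
\end{equation}
This time take $D_{\nu,n}=\{2^{-u}:u\in\Z,\ 0<u\le2|\nu|\theta_{|\nu|}n\}$, except that for odd $N$ we take
\[
D_{q,n}=\{2^{-u}:u\in\Z,\ 0<u\le q\theta_qn\},\qquad D_{-q,n}=2^{-qn}D_{q,n}.
\]
Every digit in $D_{\nu,n}$ is at least $2^{-(1+\theta)|\nu|n}$. Let $J_1$ be the family of the factors \eqref{digit.def} with these digits and with $n\ge n_0$, where $n_0$ will be large. Each stage has at most $Bn$ factors of each sign.

Let $S_0$ consist of the factors $(1,(-1)^\ell10^{-\ell}i)$, $1\le\ell\le N+1$. Since $p_{1,it}(w)=tw/(1+t^2w^2)$ for real $t$, we have $(-1)^\ell h_{S_0}(10^\ell)\ge\frac12-\frac29>0$. Choose compact intervals $I_\ell\subset(10^\ell,10^{\ell+1})$, $1\le\ell\le N$, at whose endpoints $h_{S_0}$ has opposite signs. Put $Q=I_1\times\cdots\times I_N\subset\Omega$. All constants below are uniform in $\bw\in Q$ and independent of $n_0$.

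Let $f$ have as its symbol the product of the factors in $S_0\cup J_1$ and the extra factor $(1,i)$. By Lemma \ref{budget.lem}, $f$ and all the $f_S$ belong to $V^{\rm se}_{1,\lambda}$. For every $T\subset J_1$, the symbol $F_{S_0\cup T}$ vanishes at $-10i$ and $-i$, whereas $F(-10i)\ne0$ and $F^*(-i)\ne0$. Hence $f_{S_0\cup T}\not\sim f$. If $n_0$ is large, then $h_{S_0\cup T}$ changes sign on each $I_\ell$, for every $T$. By \eqref{flip.eq}, for every $T\subset J_1$ the equation $h_{S_0\cup T}(\bw)=0$ therefore has a solution in
\[
E=\{(e^{2\lambda x_1},\ldots,e^{2\lambda x_N}):\ \bx\in E_N(f)\}\cap Q .
\]
It suffices to prove that $\dim_HE\ge\theta\Delta$.

\smallskip
{\bf Step 2: Separate the sums.}
Call $d\varepsilon_{|\nu|,n}$ the \emph{weight} of the factor \eqref{digit.def}. We claim that if $T\ne T'$ differ only in factors of weight at least $\eta$, then
\begin{equation}\label{sep.eq}
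|h_T(\bw)-h_{T'}(\bw)|\ge\eta/C\qquad\text{for all }\bw\in Q.
\end{equation}

Let $n$ be the first stage in which $T$ and $T'$ differ. Let $s_\nu$ be the sum of the digits of stage $n$ and type $\nu$ in $T$, minus the corresponding sum for $T'$. Put
\[
y=h_T(\bw)-h_{T'}(\bw),\qquad y_0=\sum_{1\le|\nu|\le q}s_\nu\varepsilon_{|\nu|,n}\tilde v_\nu .
\]
The digits of a given stage and type are distinct powers of two. So if $T$ and $T'$ differ there, then $|s_\nu|$ is at least the smallest digit in which they differ. It follows that for some $\nu\in\Lambda$,
\begin{equation}\label{lead.eq}
|[y_0]_\nu|\ge C^{-1}\max\big\{\eta,\ 2^{-(1+\theta)|\nu|n}\varepsilon_{|\nu|,n}\big\}.
\end{equation}
Indeed, cancellation could occur only for odd $N$, in $[y_0]_q=(s_q+\tau s_{-q})\varepsilon_{q,n}$. If $s_q\ne0$, then $|s_q|\ge2^{-q\theta n}\ge2|\tau|2^{-qn}\ge2|\tau s_{-q}|$ for large $n_0$. If $s_q=0$, we use that $|\tau|$ is bounded below on $Q$.

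By Lemma \ref{digit.lem}, the contribution of stage $n$ to $y$ differs from $y_0$ by at most $C$ in the norm $\|\cdot\|_{n+1}$. Since the digits of each stage and type add up to less than one, the contribution of a stage $n'>n$ is at most $C$ in the norm $\|\cdot\|_{n'}$. By \eqref{ratio.eq}, it is then at most $C2^{n+1-n'}$ in the norm $\|\cdot\|_{n+1}$. Therefore $\|y-y_0\|_{n+1}\le C$, and
\[
|[y-y_0]_\nu|\le C4^{-|\nu|n}\varepsilon_{|\nu|,n}.
\]
As $\theta<1$, this is at most $\frac12|[y_0]_\nu|$ for the index in \eqref{lead.eq}, provided $n_0$ is large. This proves \eqref{sep.eq}.

\smallskip
{\bf Step 3: Count the digits.}
The weights of stage $n$ and type $\nu$ are $2^{-|\nu|n^2+O(n)}$. Each coordinate $\nu\in\Lambda$ is served by $2|\nu|\theta_{|\nu|}n+O(1)$ factors of stage $n$, where for odd $N$ the types $\pm q$ are counted together. Summing over $n$ and using \eqref{theta.eq}, we find that the number of factors of weight at least $\eta$ is $(\theta\Delta+o(1))\log_2(1/\eta)$ as $\eta\to0$.

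Choose $T\subset J_1$ at random, including the factors independently with probability $1/2$. Let $U\subset Q$ be a nonempty set of diameter at most $\delta$, and fix $\bw_U\in U$. The maps $\bw\mapsto h_{S_0\cup T}(\bw)$ have a common Lipschitz constant $C_1$ on $Q$. So if $h_{S_0\cup T}(\bw)=0$ for some $\bw\in U$, then
\begin{equation}\label{event.eq}
|h_{S_0\cup T}(\bw_U)|\le C_1\delta .
\end{equation}
Let $\eta$ be a sufficiently large constant multiple of $\delta$. By \eqref{sep.eq}, once the factors of weight less than $\eta$ have been chosen, at most one choice of the others satisfies \eqref{event.eq}. Hence \eqref{event.eq} has probability at most $\delta^{\theta\Delta+o(1)}$.

If countably many sets $U$ cover $E$, then by Step 1 the corresponding events cover the probability space. Thus for $0<s<\theta\Delta$, every sufficiently fine cover of $E$ satisfies $\sum_U(\operatorname{diam}U)^s\ge1$. This gives $\dim_HE\ge\theta\Delta$, and we let $\theta\to1$.
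\end{proof}

\section{Gaussian shift-invariant functions of finite duration}\label{finite.sec}

Suppose that the coefficients are known to vanish outside $K_-\le k\le K_+$, and put $L=K_+-K_-$. The reconstruction in \cite[Section 4]{CC24} uses $|f|$ and $|f'|$ at $2L+1$ arbitrary points, that is, $4L+2$ magnitudes. In this section, we record that $2L+2$ magnitudes suffice for all $\beta$ and $\lambda$ if the last point is suitably placed. This is a counterpart of the result of \cite{BP18}, with a generic sampling point in place of a generic signal.

\begin{thm}\label{finite.thm}
Let $f=\sum_{k=K_-}^{K_+}c_ke^{-\lambda(\cdot-\beta k)^2}$, and let $\Gamma$ consist of $2L+1$ distinct points. There is a finite set $X\subset\R$, depending only on the samples of $|f|$ on $\Gamma$, with the following property. For every $x_0\notin X$, these samples and $|f'(x_0)|$ determine $f$ among the functions of this form, up to a unimodular constant and conjugation.
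\end{thm}

\begin{proof}
{\bf Step 1: Recover the modulus.} The Laurent polynomial $FF^*$ has exponents between $2K_-$ and $2K_+$, and its value at $e^{2\lambda\gamma}$ is $e^{2\lambda\gamma^2}|f(\gamma)|^2$. As in \cite{CC24}, it is found by solving a Vandermonde system. If it is zero, then $f=0$.

{\bf Step 2: List the candidates.} Otherwise, factor $FF^*$. By Lemma \ref{flip.lem}, choosing one zero from each conjugate pair produces a list of at most $2^L$ functions, which contains every element of $\mathcal N_f$ up to a unimodular constant. Keep one representative $g_1,\ldots,g_M$ of each class for the relation $\sim$.

{\bf Step 3: Select one candidate.} For $j\ne j'$, formula \eqref{flip.eq} shows that $|g_j'|^2-|g_{j'}'|^2$ is $e^{-2\lambda x^2}$ times a rational function of $e^{2\lambda x}$. It is not identically zero by Lemma \ref{mcd.lem}, so it has finitely many real zeros. Let $X$ be the union of these zero sets. For $x_0\notin X$, exactly one $j$ satisfies $|g_j'(x_0)|=|f'(x_0)|$, and for this index $f\sim g_j$.
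\end{proof}

\appendix

\section{Proof of Lemma \ref{factor.lem}}\label{factor.app}

Let $m(t)$ be the mean of $\log|F|$ on the circle $|w|=e^t$. By Jensen's formula, $m$ is convex and piecewise linear, and its slope jumps at $t$ by the number of zeros on that circle. To a zero $\zeta$, associate the factor $(1,1/\zeta)$ if $|\zeta|\ge1$, and the factor $(-1,\zeta)$ if $|\zeta|<1$. Then
\[
\int_0^TZ(t)\,dt=m(T)+m(-T)-2m(0),
\]
which gives \eqref{jensen.eq}. Since $TZ(T)\le\int_0^{2T}Z$, we also get $Z(t)=O(1+t)$.

Consequently $\sum_j|b_j|<\infty$, and $P(w)=\prod_j(1-b_jw^{\sigma_j})$ converges locally uniformly on $\C^*$. The quotient $F/P$ has no zeros, so $F=w^\mu e^HP$ with $\mu\in\Z$ and $H=\sum_kH_kw^k$ holomorphic on $\C^*$. On $|w|=e^t$,
\[
\log|P(w)|\le\sum_j\log(1+|b_j|e^{|t|})=\int_0^\infty\frac{Z(u)}{1+e^{u-|t|}}\,du=O(1+t^2),
\]
and the mean of $\log|P|$ is nonnegative. Hence the mean of $\big|\log|P|\big|$ is $O(1+t^2)$, and so is the mean of the positive part of $\Re H$. As the mean of $\Re H$ is constant, the mean of $|\Re H|$ is $O(1+t^2)$ too. Taking Fourier coefficients, we obtain
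\[
|H_ke^{kt}+\overline{H_{-k}}e^{-kt}|=O(1+t^2),\qquad t\in\R .
\]
Thus $H_k=0$ for $k\ne0$, which proves \eqref{factor.eq}. \qed

\section{Proofs of Lemmas \ref{digit.lem} and \ref{budget.lem}}\label{stage.app}

\begin{proof}[Proof of Lemma \ref{digit.lem}]
Write $m=|\nu|$, $r=r_{m,n}$ and $\varphi=\varphi_{m,n}$. For large $n$, formula \eqref{p.series} gives
\[
p_{\sigma,b}(\bw)=\sum_{k\ge1}r^k\sin(kd\varphi/m)\,v_{\sigma k}.
\]
Also $\varepsilon_{1,n}\ge\cdots\ge\varepsilon_{q,n}$ for large $n$, so $\|y\|_n\le C|y|/\varepsilon_{q,n}$ uniformly on $Q$. This bound for $\sigma k=-q$, and the definition of the norm otherwise, give $\|v_{\sigma k}\|_n\le C/\varepsilon_{k,n}$ for $1\le k\le q$. The parameters were chosen so that
\[
\varphi r^k=\varepsilon_{k,n}2^{-a(k-m)^2n},\qquad1\le k\le q.
\]
We estimate the series in the norm $\|\cdot\|_n$ as follows.
\begin{itemize}
\item Each term with $k\le q$ and $k\ne m$ has norm at most $C2^{-an}$.
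\item The term $k=m$ differs from $d\varepsilon_{m,n}v_\nu$ by at most $C\varphi^2\le C2^{-an}$, because $|\sin(d\varphi)-d\varphi|\le\varphi^3$.
\item The sum over $k>q$ has Euclidean length at most $C\varphi r^{q+1}\le Cr\varepsilon_{q,n}$. Its norm is therefore at most $Cr\le C2^{-an}$.
\end{itemize}
Hence $\|p_{\sigma,b}(\bw)-d\varepsilon_{m,n}v_\nu\|_n\le C2^{-an}$.

If $N$ is odd, the vector $v_{-q}-\tilde v_{-q}$ has nonzero coordinates only at indices of modulus less than $q$. It vanishes when $q=1$, and otherwise
\[
\|\varepsilon_{q,n}(v_{-q}-\tilde v_{-q})\|_n\le C\varepsilon_{q,n}/\varepsilon_{q-1,n}\le C2^{-an}.
\]
So $v_\nu$ may be replaced by $\tilde v_\nu$ in all cases. The lemma now follows from \eqref{ratio.eq}, since $4^{qn}2^{-an}=4^{-n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{budget.lem}]
Let $Z_\pm(u)$ count the factors with $\sigma_j=\pm1$ and $|b_j|\ge e^{-u}$. Only the stages with $n^2\le(1+o(1))u/\log2$ contribute, so
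\[
Z_\pm(u)\le\frac{B+o(1)}{2\log2}\,u,\qquad u\to\infty .
\]
On the circles $|w|=e^{\pm t}$, $t\ge0$, the product of the factors of sign $\mp1$ is bounded. Hence, for every $S$,
\[
\log M_{F_S}(\pm t)\le C+\int_0^\infty\frac{Z_\pm(u)}{1+e^{u-t}}\,du\le\frac{B+o(1)}{4\log2}\,t^2,\qquad t\to\infty.
\]
Since $\lambda B<\log2$, the second inequality in \eqref{growth.eq} shows that the coefficients of $f_S$ are $O(e^{-\eta k^2})$ for some $\eta>0$.
\end{proof}

\end{document}
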